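# The Spectral Kernel Two-Sample Test at Every Significance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) test can be calibrated without resampling, by a weighted $\chi^2$ law built from the eigenvalues of the pooled Gram matrix. This calibration is known to be consistent at a fixed level as the sample size grows. We prove a finite-sample theorem on its relative error, with no assumption on the kernel, the distribution or the spectrum. At every level $\alpha$ and sample size $m$, the Type I error is at most $\alpha(1+C/\log(1/\alpha))$, where $C$ is an absolute constant. The order of this correction is optimal. A two-sided form of the bound gives a necessary and sufficient condition for the Type I error to be asymptotic to $\alpha$ as $\alpha\to0$. For a fixed kernel and distribution with $\mathbf Ek(x,x)^2<\infty$ and nonzero covariance, the condition is $\log(1/\alpha)=o(\sqrt m)$.

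## 1 Introduction

Two probability distributions can be compared by mapping each to a point of a reproducing kernel Hilbert space (RKHS). The distance between the two points, the MMD, underlies a standard nonparametric two-sample test [9].

Such tests are often run in large numbers, for instance one per gene set, and correcting for multiplicity then makes the level $\alpha$ very small. A permutation test needs of order $1/\alpha$ resamples. The spectral test of Gretton, Fukumizu, Harchaoui and Sriperumbudur [10] needs one eigendecomposition. Their Theorem 1 shows that its Type I error tends to $\alpha$ when the kernel is bounded, the covariance eigenvalues have summable square roots, and the kernel, distribution and level are fixed.

At small levels one needs to control the *ratio* of the Type I error to $\alpha$. Three lines of work bear on this. The first bounds the absolute error of weighted $\chi^2$ approximations [1, 13, 14, 19], which is uninformative at levels below that error. The second bounds the quantiles of kernel statistics in finite samples [9, 15, 17], but does not validate the spectral threshold. The third, closest to our work, compares tails with Gaussian tails. For independent random signs, Pinelis [21] obtained the factor $2e^3/9$ for quadratic forms given by projections, and a constant factor for complex coefficients appears in [5]. For scalar sums at $x$ standard deviations, Pinelis [22] obtained the factor $1+C/x$, which in our terms is $1+C/\sqrt{\log(1/\alpha)}$. Relative errors in moderate deviation zones are known for linear permutation statistics [12], and for quadratic forms of finite-dimensional sums with known covariance [8].

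Our main contribution is a two-sided bound on the ratio for the test of [10], with its statistic and estimated eigenvalues unchanged. It holds for every spectrum, level and sample size. The test can exceed its level only by a relative amount of order $1/\log(1/\alpha)$, and a statistic computed from the Gram matrix determines how conservative it is.

Section 2 recalls the test and collects our tools. Section 3 treats absolute and then relative error. Section 4 gives examples, one of which proves sharpness. The supporting estimates are proved in the appendices.

## 2 Background

Let $k$ be a measurable positive definite kernel, possibly unbounded, with feature map $\phi$ into a separable RKHS. We work under the null hypothesis, so $x_1,\dots,x_m,y_1,\dots,y_m$ are i.i.d. from $P$. Let $m\ge2$ and $N=2m$. The statistic of [10] is

$$\mathrm{MMD}_u^2=\frac1{m(m-1)}\sum_{i\ne j}\langle\phi(x_i)-\phi(y_i),\phi(x_j)-\phi(y_j)\rangle .$$

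Let $K$ be the pooled Gram matrix, $H=I-\mathbf{11}^\top/N$ and $\tilde K=HKH$. Let $\hat\lambda_j$ be the eigenvalues of $\tilde K/N$. With $z_j$ i.i.d. $\mathcal N(0,2)$, the spectral tail estimate and $p$-value are

$$\hat F(x)=\mathbf P_z\Big(\sum_j\hat\lambda_j(z_j^2-2)\ge x\Big),\qquad \hat p=\hat F(m\,\mathrm{MMD}_u^2).$$

The test rejects when $\hat p\le\alpha$.

Throughout, $c,C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. A constant $C_n$ depends only on $n$. We write $|\cdot|$ and $|\cdot|_4$ for the Euclidean and $\ell^4$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $g$ is standard Gaussian. We use four known inequalities.

- **(T1)** [18] Let $F$ be 1-Lipschitz. Then $\mathbf P(|F(X)-\mathbf EF(X)|>x)\le Ce^{-cx^2}$ if $X$ is Gaussian with covariance at most $I$. The same holds if $F$ is convex and $X$ has independent coordinates in $[-1,1]$.
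- **(T2)** [23] Let $X$ have independent centered coordinates, each standard normal or bounded by 2. Then $\langle b,X\rangle$ has $L^n$ norm at most $C_n|b|$, and both $X^\top AX-\mathbf EX^\top AX$ and $|AX|$ have $L^n$ norm at most $C_n\|A\|_F$.
- **(T3)** [3] A quadratic polynomial in $g$ with standard deviation $\sigma$ falls in any interval of length $x$ with probability at most $C\sqrt{x/\sigma}$.
- **(T4)** [4] For a nonnegative $m\times m$ matrix $F$ and a uniform permutation $\pi$, we have $\mathbf E\prod_iF_{i\pi(i)}\le\prod_i(m^{-1}\sum_jF_{ij}^2)^{1/2}$.

A weighted sum of independent $\chi^2_1$ variables has kurtosis at most 15. By Hölder's inequality it therefore lies weakly on each side of its mean with probability at least $1/60$.

We shall condition on the unordered pooled sample. Fix an enumeration of it, let $A=s\tilde K$ with $s>0$, and put $q(x)=\frac12x^\top Ax$. Note that $A\mathbf1=0$. The sample labels form a uniform vector $\varepsilon\in\{\pm1\}^N$ with sum zero. Given $\varepsilon$, the pairs $(x_i,y_i)$ form a uniform matching between the two groups.

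The sum of $A_{ij}$ over the $m$ matched pairs has conditional mean $-q(\varepsilon)/N$. Let $Z$ be its deviation from this mean. Expanding the statistic gives

$$s\,m\,\mathrm{MMD}_u^2=\frac{2(1-1/N)q(\varepsilon)+2Z-\operatorname{tr}A}{m-1},\qquad s\sum_j\hat\lambda_j(z_j^2-2)\overset{D}{=}\frac{2q(g)-\operatorname{tr}A}{m}.\tag{1}$$

Suppose $\|A\|\le1$, and let $(d_{ij})$ be the between-group block of $A$ with its rows centered. Then $Z=\sum_id_{i\pi(i)}$, $|d_{ij}|\le2$ and $\sum d_{ij}^2\le\|A\|_F^2$. Applying (T4) to $e^{ud_{ij}}$, and then letting $u\to0$, yields

$$\mathbf E[e^{uZ}\mid\varepsilon]\le e^{Cu^2\|A\|_F^2/N}\quad(|u|\le20),\qquad \mathbf E[Z^2\mid\varepsilon]\le C\|A\|_F^2/N.\tag{2}$$

## 3 Theory

We first record a bound on absolute error, which covers fixed levels. We then state and prove the main theorem.

### 3.1 Absolute error of the null distribution estimate

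Let $\tau=\sum_i\tilde K_{ii}^2/\|\tilde K\|_F^2$, with $\tau=1$ if $\tilde K=0$.

**Proposition 1** *Given the unordered pooled sample, $\sup_x|\mathbf P(m\,\mathrm{MMD}_u^2\ge x)-\hat F(x)|\le C\tau^{1/12}$.*

The proof, in Appendix C, combines Hájek's coupling [11] with the invariance argument of [20]. We have not optimized the exponent. Fixed-level consistency under weak moment conditions can also be derived from [6, 16], and we do not claim it as new.

### 3.2 Relative error of the null distribution estimate

Let $t_\alpha$ be the upper $\alpha$-quantile of $g^\top\tilde Kg$, with $\tilde K$ held fixed. If $t_\alpha>\operatorname{tr}\tilde K$, let $s\in(0,1/\|\tilde K\|)$ be the unique solution of the saddle point equation

$$\operatorname{tr}\big[\tilde K(I-s\tilde K)^{-1}\big]=t_\alpha .$$

Otherwise put $s=0$. Define

$$B=s\tilde K(I-s\tilde K)^{-1},\qquad\gamma=\sum_iB_{ii}^2,\qquad\gamma_\alpha=\min(1,\gamma),$$

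with the convention $\gamma_\alpha=1$ if $\tilde K=0$.

**Theorem 1** *There are absolute constants $c,C,L_0>0$ such that, for every $k$, $P$, $m\ge2$ and $\alpha\in(0,1)$, with $L=\log(1/\alpha)$,*

$$1-C\,\mathbf E\gamma_\alpha-\frac CL\ \le\ \frac{\mathbf P(\hat p\le\alpha)}{\alpha}\ \le\ 1-c\,\mathbf E\gamma_\alpha+\frac CL.\tag{3}$$

*The same bounds hold conditionally on the unordered pooled sample. Furthermore, if $L\ge L_0$ and $\tilde K\ne0$,*

$$c\min(1,L^2/m)\le\gamma_\alpha\le CL^2\tau\min\big(L,\|\tilde K\|_F^2/\|\tilde K\|^2\big).\tag{4}$$

**Proof** It suffices to prove the conditional statement. This is trivial if $\tilde K=0$, and also for $L\le L_0$ once $C$ is large. So assume $\tilde K\ne0$ and $L\ge L_0$. Then $\alpha<1/60$, and hence $s>0$.

*Step 1: the Gaussian tail.* Let $A=s\tilde K$, so that $\|A\|<1$. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$, and put

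$$t=\tfrac12\operatorname{tr}B,\qquad \ell=\operatorname{tr}(B-A)=\sum_j\frac{b_j^2}{1+b_j},\qquad\beta=\|B\|_F,\qquad\kappa=\sum_iA_{ii}^2 .$$

Then $\mathbf P(q(g)\ge t)=\alpha$, and

$$2t=\operatorname{tr}A+\ell,\qquad \|A\|_F^2\le\ell,\qquad b_1\le\ell+1,\qquad\sqrt\ell\le\beta\le\ell+1,\qquad\kappa\le\gamma .$$

As in [22], we tilt at the Gaussian saddle point. We make the tilt linear by the Hubbard–Stratonovich identity: for $v\sim\mathcal N(0,B)$,

$$e^{q(x)-t}=M\,\mathbf Ee^{\langle v,x\rangle-|v|^2/2},\qquad M=\exp\Big(-\tfrac12\sum_j\big(b_j-\log(1+b_j)\big)\Big).\tag{5}$$

Let $f_0(x)=e^{-x}1\{x\ge0\}$ and $w(v)=\mathbf E_gf_0(q(v+g)-t)$. By (5), $\alpha=M\,\mathbf Ew$. Define

$$\tilde{\mathbf E}F=\frac{\mathbf E[Fw]}{\mathbf Ew},\qquad\Gamma=\Gamma(v)=\sum_i\Big(\frac{v_i^2}2-\log\cosh v_i\Big)\asymp\sum_i\min(v_i^2,v_i^4).$$

The following is proved in Appendix A.

**Lemma 1** *We have $\mathbf Ew\asymp1/(1+\beta)$, $\tilde{\mathbf E}\Gamma\le C\gamma$ and $1-\tilde{\mathbf E}e^{-\Gamma}\asymp\gamma_\alpha$.*

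Since $e^{-\ell/2}\le M\le e^{-\ell/4}$, it follows that $\ell/4\le L\le\ell/2+\log(\ell+2)+C$. Thus $\ell\asymp L$, and we may take $\ell$ as large as we wish by enlarging $L_0$.

The lower bound in (4) follows from $\gamma\ge4t^2/N\ge\ell^2/N$. The upper bound follows from $B\preceq(\ell+2)A$ and $\kappa=\tau\|A\|_F^2$.

*Step 2: the rejection probability.* By (1), the test rejects exactly when

$$q(\varepsilon)+\Delta\ge t,\qquad\Delta=\frac{NZ+t-\operatorname{tr}A}{N-1}.$$

The first numerator in (1) is at most $2N-\operatorname{tr}A$, so rejection is impossible if $t>2N$. In that case $\gamma_\alpha=1$ and (3) holds. Assume from now on that $t\le2N$.

Since $\|A\|_F^2\le\operatorname{tr}A\le2t$, (2) gives

$$\mathbf P(|\Delta|\ge x\mid\varepsilon)\le\Omega(x):=\min\{1,\ Ct/(Nx^2),\ Ce^{-10x}\}.$$

Put $f_+(x)=e^{-x}\Omega(\max(-x,0))$ and $f_-(x)=e^{-x}(1-\Omega(\max(x,0)))$. Given $\varepsilon$, the rejection probability lies between $e^xf_-(x)$ and $e^xf_+(x)$, where $x=q(\varepsilon)-t$. Each $f\in\{f_-,f_0,f_+\}$ satisfies

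$$0\le f\le Ce^{-|x|},\qquad\int(1+|x|)\,|df|\le C,\qquad\int(1+|x|)|f-f_0|\,dx\le C\sqrt{t/N}.\tag{6}$$

For the last bound, use $\int_0^1\Omega\le C\sqrt{t/N}$, and $\Omega(x)\le C\sqrt{t/N}e^{-5x}$ for $x\ge1$.

Under $\mathbf P_v$, let the $\varepsilon_i$ be *independent* signs with means $\mu_i=\tanh v_i$. Put $S=\sum_i\varepsilon_i$, $p_N=2^{-N}\binom Nm$, and

$$w_f(v)=p_N^{-1}\,\mathbf E_v[f(q(\varepsilon)-t);\,S=0].$$

The mass function of $\mathbf P_v$ is $2^{-N}e^{\langle v,\varepsilon\rangle-|v|^2/2+\Gamma}$, so (5) gives

$$\frac{\mathbf E[e^{-\Gamma}w_{f_-}]}{\mathbf Ew}\le\frac{\mathbf P(\hat p\le\alpha)}\alpha\le\frac{\mathbf E[e^{-\Gamma}w_{f_+}]}{\mathbf Ew}.\tag{7}$$

*Step 3: comparison.* The next two lemmas, in which $f=f_\pm$, are proved in Appendix B.

**Lemma 2** *We have $w_f\le Ce^{\Gamma/2}$ and $\mathbf Ee^{-\Gamma/2}\le Ce^{-c\kappa}$.*

The right side of (7) is therefore at most $C\ell e^{-c\kappa}$. If $\kappa$ exceeds a large multiple of $\log\ell$, this is at most $1/\ell$, while $\gamma_\alpha=1$, so (3) holds. Assume then that $\kappa\le C\log\ell$, and put

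$$R=\ell^{1/100},\qquad D=D(v)=\Gamma+\kappa+1/\ell .$$

**Lemma 3** *There is a set $\mathcal G$ of values of $v$ such that*

1. $\mathbf E[e^{-\Gamma}(w_f+w);\mathcal G^c]\le C\ell^{-5}$;
2. $\mathbf P(\mathcal G)\le C(R\sqrt\ell/\beta)^{1/2}$;
3. *on $\mathcal G$, we have $D\le C\log\ell$ and $|w_f-w|\le C\sqrt{D/\ell}\;w+CR^5D/\ell$.*

Let $D_*=\min(\gamma+1/\ell,\log\ell)$. Lemma 1 gives $\tilde{\mathbf E}[D;\mathcal G]\le CD_*$. Gaussian moments and $\Gamma\le C|v|_4^4$ give $\mathbf E[D^2;\mathcal G]\le CD_*^2$. By Lemma 3 and Cauchy–Schwarz, each outer term of (7) differs from $\tilde{\mathbf E}e^{-\Gamma}$ by at most

$$C\sqrt{D_*/\ell}+\frac{C\beta R^5D_*}{\ell}\Big(\frac{R\sqrt\ell}\beta\Big)^{1/4}+C\ell^{-4}\ \le\ C\sqrt{D_*/\ell}+CR^6\ell^{-1/8}D_*+C\ell^{-4}.$$

Fix $\delta>0$. For large $\ell$ this is at most $\delta\gamma_\alpha+C_\delta/\ell$. Indeed, if $\gamma\le1$ we use $C\sqrt{\gamma/\ell}\le\delta\gamma/2+C_\delta/\ell$, and if $\gamma>1$ we use $D_*\le\log\ell$. Since $1-\tilde{\mathbf E}e^{-\Gamma}\asymp\gamma_\alpha$, a small absolute choice of $\delta$ proves (3). ■

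**Corollary 1**

*(a) Always, $\mathbf P(\hat p\le\alpha)\le\alpha(1+C/L)$. If $L\ge Cm^{1/3}$, then $\mathbf P(\hat p\le\alpha)\le\alpha$.*

*(b) Along any sequence of $(k,P,m,\alpha)$ with $\alpha\to0$, we have $\mathbf P(\hat p\le\alpha)/\alpha\to1$ if and only if $\gamma_\alpha\to0$ in probability.*

*(c) Fix $k$ and $P$ with $\mathbf Ek(x,x)<\infty$ and nonzero covariance operator $\Sigma$. As $m\to\infty$,*

$$\sup_x|\mathbf P(m\,\mathrm{MMD}_u^2\ge x)-\mathbf E\hat F(x)|\to0\qquad\text{and}\qquad\sup_{0<\alpha<1}\frac{\mathbf P(\hat p\le\alpha)}\alpha\to1 .$$

*(d) If in addition $\mathbf Ek(x,x)^2<\infty$, then $\mathbf P(\hat p\le\alpha_m)/\alpha_m\to1$ if and only if $\log(1/\alpha_m)=o(\sqrt m)$.*

**Proof** Parts (a) and (b) follow directly from (3) and (4).

In (c) and (d), the empirical covariance converges almost surely to $\Sigma$ in Hilbert–Schmidt norm. Hence $\|\tilde K\|_F/N$ and $\|\tilde K\|/N$ have positive limits. Also $\sum_i\tilde K_{ii}^2\le C\sum_iK_{ii}^2$, which is almost surely $o(N^2)$ in (c) and $O(N)$ in (d). So $\tau\to0$ in (c), and $\tau=O(1/m)$ in (d). Now apply Proposition 1 where $L$ is bounded, and (3) and (4) where $L\to\infty$, passing to subsequences as needed. ■

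### 3.3 Discussion

The first limit in (c), together with the known limit law of the statistic [9], recovers [10, Theorem 1] for the pooled estimator, without boundedness or the square-root summability condition. The remaining statements control relative error, and (a) and (b) need no moment condition.

Because Theorem 1 is conditional, it also covers a kernel chosen as a symmetric function of the pooled sample, such as a Gaussian kernel with the median bandwidth. For the same reason, on every data set with $\hat p<1$, the exact permutation $p$-value is at most $\hat p\,(1+C/\log(1/\hat p))$. The proof applies to the biased statistic as well, with $\Delta=0$.

We have not computed numerical values for the constants. The two sample sizes are equal, as in [10], and $\hat F$ is assumed to be evaluated exactly.

## 4 Examples

The examples in this section are analytic.

**Binary data:** We show that both orders in Corollary 1(a) are optimal, even under the assumptions of [10].

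**Proposition 2** *Let $P$ be uniform on $\{\pm1\}$ and $k(x,x')=xx'$. There are levels $\alpha_m$ with $L\asymp m^{1/3}$ such that $\mathbf P(\hat p\le\alpha_m)\ge\alpha_m(1+c/L)$ for all large $m$.*

**Proof** Put $d_i=x_i-y_i$, $S=\sum d_i$ and $V=\sum d_i^2$. Then $m\,\mathrm{MMD}_u^2=(S^2-V)/(m-1)$. At most one $\hat\lambda_j$ is nonzero, and it is at most 1. So when $S^2>V$,

$$\hat p\le\mathbf P_g\big(g_1^2\ge1+(S^2-V)/N\big).$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Fix a small $\delta>0$, choose $x\sim\delta N^{1/6}$ with $x\sqrt N$ an even integer, and set

$$\alpha_m=\mathbf P\big(g_1^2\ge x^2-2\sqrt{x/N}\big)=2\bar\Phi(x)(1+o(x^{-2})).$$

The test rejects whenever $|S|\ge x\sqrt N$ and $V\le N+2\sqrt{xN}$.

For $a=x/\sqrt N$ and $b=\sqrt{x/N}$,

$$\mathbf Ee^{ad_1+b(d_1^2-2)}=\tfrac12e^{-2b}+\tfrac12e^{2b}\cosh2a=1+a^2+2b^2+o(1/N).$$

Markov's inequality and symmetry therefore give

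$$\mathbf P\big(|S|\ge x\sqrt N,\ V>N+2\sqrt{xN}\big)\le2e^{-x^2/2-x+o(1)}=o(\alpha_m/x^2).$$

The variable $S$ is a sum of $N$ independent signs. For even $j\in[x\sqrt N,2x\sqrt N]$, Stirling's formula gives $\mathbf P(S=j)=2N^{-1/2}\varphi(j/\sqrt N)(1+O(x^4/N))$. The trapezoid rule overestimates the integral of $\varphi$ on $[x,2x]$, where $\varphi$ is convex. Hence

$$\mathbf P(S\ge x\sqrt N)\ge(1-Cx^4/N)\big(\bar\Phi(x)-\bar\Phi(2x)+\varphi(x)/\sqrt N\big).$$

Since $\varphi(x)\ge x\bar\Phi(x)$, we obtain $\mathbf P(\hat p\le\alpha_m)/\alpha_m\ge1+(\delta^3-C\delta^6-o(1))/x^2$. Finally, $L\sim x^2/2$. ■

**Diagonally dominant kernels:** For $L\ge L_0$ we have $\ell\ge1$, which forces $\|A\|_F\ge1/2$ and hence $\gamma_\alpha\ge\tau/4$. The ratio in (3) is then at most $1-c\,\mathbf E\tau+C/L$. A heavy diagonal thus makes the test conservative at small levels. This is consistent with the small-sample loss of power on text data reported in [10].

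**Many simultaneous tests:** Suppose $n$ tests are each run at level $\alpha/n$, with arbitrary kernels, distributions, sample sizes and dependence between tests. By Corollary 1(a), the probability of any false rejection is at most $\alpha(1+C/\log(n/\alpha))$. This bound tends to $\alpha$ as $n\to\infty$, whether or not the sample sizes grow.

## 5 Conclusion

We have shown that the spectral MMD test controls its Type I error up to a factor $1+O(1/\log(1/\alpha))$, for every kernel, distribution and sample size, and that this order is optimal. We have also characterized when the calibration is asymptotically exact at vanishing levels. Explicit constants, unequal sample sizes and kernel independence tests are natural next questions.

## A Proof of the Gaussian estimates

We prove Lemma 1. Let $W=\frac12\sum_jb_jg_j^2$, which has mean $t$ and variance $\beta^2/2$. Let $W'$ be $W$ plus at most four independent exponential variables with means among the $b_j$. We claim that its density $h$ satisfies

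$$h\le C/\beta\ \text{ on }[t,\infty),\qquad h\ge c/\beta\ \text{ on }[t,t+\beta].\tag{8}$$

Suppose first that $b_1\le\delta\beta$, with $\delta\le1/2$. The characteristic function of $(W'-t)/\beta$ is bounded in modulus by $\prod_j(1+u^2b_j^2/\beta^2)^{-1/4}\le(1+u^2/4)^{-1}$. It tends to $e^{-u^2/4}$ as $\delta\to0$, uniformly in the weights. Fourier inversion gives (8) for a small absolute $\delta$.

Now let $b_1>\delta\beta$. By the kurtosis bound and Chebyshev's inequality, $W-b_1g_1^2/2$ lies in $[t-C\beta,t-b_1/2]$ with probability at least $c$. Each added variable is below $b_1/8$ with probability at least $c$. The density of $b_1g_1^2/2$ is at least $c/\beta$ on $(0,(C+1)\beta]$. Convolution gives the lower bound.

For the upper bound, if an added variable has mean at least $b_1/32$, then $h\le32/b_1$. So we may assume that $\mathbf EW'\le t+b_1/8$, and also that $\sup h>4/b_1$. A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal [24]. It suffices to find a mode $x^*\le t-b_1/4$, since then $h\le4/b_1$ on $[t,\infty)$.

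Write $W'=\frac12\sum_jc_jg_j^2$ with $c_1=b_1$. If at most two weights are nonzero, then $x^*=0$ will do. Otherwise $h$ is continuous, and size biasing gives

$$xh(x)=\tfrac12\sum_jc_jh_j(x),$$

where $h_j$ is the density of $W'$ plus an exponential variable of mean $c_j$. Since $h_j\le h(x^*)$ and $h_1\le1/b_1$,

$$x^*\le\mathbf EW'-\frac{b_1}2+\frac1{2h(x^*)}\le t-\frac{b_1}4 .$$

This proves (8), and hence $\mathbf Ef_0(W'-t)\asymp1/(1+\beta)$.

Let $\xi=v+g$. In the standardized eigencoordinates of $\xi$, which we again call $g_j$, we have $q(\xi)=W$. This gives the estimate of $\mathbf Ew$. Gaussian regression gives

$$v=A\xi+v',\qquad v'\sim\mathcal N(0,A)\ \text{independent of }\xi.\tag{9}$$

Expand $v_i^4$ or $v_i^8$ in $v_i'$ and the $g_j$. Under both $\mathbf E$ and $\tilde{\mathbf E}$, only monomials even in every variable survive, and their coefficients are nonnegative. Weighting by $g_j^{2n}$ adds to $W$ a total of $n$ exponential variables of mean $b_j$. By (8), each surviving monomial thus has comparable expectations under $\mathbf E$ and $\tilde{\mathbf E}$. Therefore

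$$\tilde{\mathbf E}|v|_4^4\asymp\gamma,\qquad\tilde{\mathbf E}|v|_4^8\le C\gamma^2.$$

Now $\Gamma\le C|v|_4^4$ and $1-e^{-\Gamma}\asymp\min(1,|v|_4^4)$. The Paley–Zygmund inequality completes the proof. ■

## B Proof of the comparison estimates

Write $\sigma_i^2=1-\mu_i^2$. The function $\psi(x)=x^2/2-\log\cosh x$ is even and satisfies $0\le\psi''\le1$, so $\psi'^2\le2\psi$. Consequently $\Gamma$ is convex, $\sqrt\Gamma$ is 1-Lipschitz, and $|v-\mu|^2\le2\Gamma$. At most $C\Gamma$ indices have $|v_i|>1$. We also use $(A^2)_{ii}\le A_{ii}\le1$ throughout.

**Lemma 4** *If $F$ is a polynomial of degree at most $n$ in the signs, and $\zeta$ is a real vector, then*

$$|\mathbf E_v[Fe^{\mathrm i\langle\zeta,\varepsilon\rangle}]|\le2^{n/2}\|F\|_{L^2}\exp\Big(-\tfrac14\sum_i\sigma_i^2\sin^2\zeta_i\Big).$$

**Proof** Expand $e^{\mathrm i\langle\zeta,\varepsilon\rangle}$ in the orthonormal products of the variables $(\varepsilon_i-\mu_i)/\sigma_i$. The two coefficients of the $i$th factor have squared moduli $1-s_i$ and $s_i$, where $s_i=\sigma_i^2\sin^2\zeta_i$. The part of degree at most $n$ therefore has squared norm at most $2^n\prod_i(1-s_i+s_i/2)$. Apply Cauchy–Schwarz. ■

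Following Erdős and Rényi [7], write $1\{S=0\}=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{\mathrm i\theta S}d\theta$. Recall that $p_N=\sqrt{2/(\pi N)}\,(1+O(1/N))$. If $\Gamma\le cN$, then $\sum\sigma_i^2\ge cN$, and Lemma 4 gives

$$p_N^{-1}|\mathbf E_v[F;S=0]|\le C2^{n/2}\|F\|_{L^2}.\tag{10}$$

**Proof of Lemma 2** If $\Gamma\le cN$, then (10) with $F=1$ gives $w_f\le C$. Otherwise $w_f\le C\sqrt N\le C\sqrt\Gamma$.

By (9), convexity and symmetry, $\mathbf E[\Gamma\mid\xi]\ge\mathbf E\Gamma(v')\ge c\kappa$. Applying (T1) to $\sqrt\Gamma$, conditionally on $\xi$, gives $\mathbf P(\Gamma\le c\kappa)\le Ce^{-c\kappa}$. The second claim follows. ■

The rest of this appendix proves Lemma 3. Recall that $\ell$ is large, $\ell\le4N$ and $\kappa\le C\log\ell$.

### B.1 The set $\mathcal G$

Let $c_0\le1$ be a small absolute constant, to be fixed in B.3. Put

$$U=c_0\sqrt{\ell/D},\qquad U_0=c_0\sqrt{\ell/(\kappa+1/\ell)},$$

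so that $U\le U_0\le\ell$. Let $d_U(x)$ be the Euclidean distance from $x$ to the cube $[-\frac1{12U},\frac1{12U}]^N$. It is convex and 1-Lipschitz, and for $U\ge1$,

$$d_U(x)^2\le CU^2\Gamma(x)\le CU^2|x|_4^4 .\tag{11}$$

Put $r=v-Av\sim\mathcal N(0,A-A^2)$ and $V=v^\top Av$. Let $C_1$ be a large constant independent of $c_0$. Define $\mathcal G$ by the following conditions:

- **(G1)** $\Gamma\le10\log\ell$;
- **(G2)** $|r|_4^4\le R\kappa$, $\ d_{U_0}(r)\le C_1c_0\sqrt\ell$, and $v^\top Ar\le\|A\|_F^2+\ell/4$;
- **(G3)** $|V-\ell|\le R\sqrt\ell$.

We also take $v\perp\mathbf1$, which holds almost surely.

The standard deviation of $V$ is $\sqrt2\|B-A\|_F\ge\beta-\sqrt\ell$. Part 2 of Lemma 3 thus follows from (T3) if $\beta>2\sqrt\ell$, and is trivial otherwise.

Condition (G2) fails with probability $O(\ell^{-5})$. Indeed, $|r|_4^4$ has $L^n$ norm at most $C_n\kappa$. The second inequality follows from (11) and (T1). For the third, $v^\top Ar$ has the law of $g^\top A^2g$, and (T2) applies. By Lemma 2, the failure of (G1) or (G2) therefore contributes $O(\ell^{-5})$ to part 1.

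Suppose (G1) holds and (G3) fails. Then $|V-\ell|\ge cR\sqrt{V+\ell}$. We have

$$\mathbf E_vq(\varepsilon)-t=q(\mu)-\frac\ell2-\frac12\sum_iA_{ii}\mu_i^2,\qquad\sum_iA_{ii}\mu_i^2\le C\sqrt{\kappa\Gamma}\le C\log\ell,\tag{12}$$

and $|q(\mu)-q(v)|\le\sqrt{2V\Gamma}+\Gamma$. By (T2), the polynomial $F=q(\varepsilon)-t-(V-\ell)/2$ has $L^n$ norm at most $C_n\sqrt{(V+\ell)\log\ell}$. By (6),

$$f(q(\varepsilon)-t)\le Ce^{-|V-\ell|/4}+C\big(4F/(V-\ell)\big)^{2n}.$$

Applying (10) with a large fixed $n$ gives $w_f\le C\ell^{-5}$. The same moment bound with $v+g$ in place of $\varepsilon$ gives $w\le C\ell^{-5}$. This proves part 1.

From now on fix $v\in\mathcal G$. Then $D\le C\log\ell$, so $U$ is large. Since $V=|Av|^2+v^\top Ar$,

$$|Av|^2+\|A\|_F^2\ge\ell/2 .\tag{13}$$

Also $|v|^2\ge\ell/2$, and the coordinates with $|v_i|>1$ contribute only $O(\log\ell)$ to this. Hence $\Gamma\ge c\ell^2/N$. Together with $\kappa\ge(\operatorname{tr}A)^2/N$, this gives $t^2/N\le CD$. Therefore

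$$1/N\le CD/\ell^2,\qquad\sqrt{t/N}\le C/U.\tag{14}$$

Define

$$\chi(u,\theta)=\mathbf E_ve^{\mathrm iuq(\varepsilon)+\mathrm i\theta S},\qquad\chi_0(u)=\mathbf E_ge^{\mathrm iuq(v+g)},\qquad\rho^2=u^2\ell+N\theta^2 .$$

Because $A\mathbf1=0$ and $v\perp\mathbf1$, the Gaussian counterpart of $\chi$ is $\chi_0(u)e^{-N\theta^2/2}$. Diagonalizing $A$ and using (13),

$$|\chi_0(u)|\le\exp\Big(-\frac{u^2(|Av|^2+\|A\|_F^2)}{4(1+u^2)}\Big)\le e^{-c\ell\min(u^2,1)}.\tag{15}$$

### B.2 Low frequencies

**Lemma 5** *If $\rho\le R$, then $|\chi(u,\theta)-\chi_0(u)e^{-N\theta^2/2}|\le CR^3D/\sqrt\ell$.*

**Proof** We use Lindeberg's method, replacing $\varepsilon_i$ by $v_i+g_i$ one coordinate at a time. Let $X^i$ be the hybrid vector at step $i$, with its $i$th coordinate set to $v_i$. Changing that coordinate to $v_i+x$ multiplies the integrand by

$$F_i(x)=e^{\mathrm i(\zeta_ix+uA_{ii}x^2/2)},\qquad\zeta_i=u(AX^i)_i+\theta.$$

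Put $\omega_i=|\zeta_i|+\sqrt{|u|A_{ii}}$. Then $|F_i'(0)|=|\zeta_i|$ and $|F_i^{(j)}(0)|\le C\omega_i^j$ for $j=2,3$. Since $|u|\le1$, also $|F_i^{(4)}(x)|\le C\omega_i^4(1+x^4)$.

The first three moments of $\varepsilon_i-v_i$ and $g_i$ differ by at most $|v_i|^3$, $v_i^2$ and $C|v_i|(1+v_i^2)$, respectively. Moreover $v_i^2\le C\log\ell$. Taylor's formula bounds the total error by

$$C\log^4\ell\,\sum_i\mathbf E\big(|v_i|^3|\zeta_i|+v_i^2\omega_i^2+\omega_i^4\big).\tag{16}$$

We have $|v|_4^4\le C\Gamma(1+\Gamma)\le RD$ and $Av=v-r$. The vector $X^i-v$ has independent coordinates, and its mean has norm at most $\sqrt{2\Gamma}$. By (T2), $(A(X^i-v))_i$ has $L^4$ norm at most $C\sqrt{A_{ii}\log\ell}$. Thus $\sum_i\mathbf E(AX^i)_i^4\le CRD$. Using (14),

$$\sum_i\mathbf E\zeta_i^4\le CR^5D/\ell^2,\qquad\sum_i\mathbf E\omega_i^4\le CR^2D/\ell .$$

Hölder's inequality in (16) gives the result. ■

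### B.3 High frequencies

**Lemma 6** *If $\rho\ge R$, $|u|\le U$ and $|\theta|\le\pi/2$, then $|\chi(u,\theta)|+|\chi_0(u)|e^{-N\theta^2/2}\le C_n\rho^{-n}$ for every $n$.*

**Proof** The Gaussian term is covered by (15), since $|u|\le\ell$. For $\chi$, the case $u=0$ follows from Lemma 4. Let $u\ne0$, and put $\zeta=uA\varepsilon+\theta\mathbf1$ and $s_i=\sigma_i^2\sin^2\zeta_i$. We first show that

$$\mathbf P_v\Big(\sum_is_i<c\rho^2\Big)\le Ce^{-c\rho^{2/3}}.\tag{17}$$

By (12) and (13), $\mathbf E_v|A\varepsilon|^2=|A\mu|^2+\sum_i\sigma_i^2(A^2)_{ii}\ge\ell/3$. Hence (T1) gives $\mathbf E_v|A\varepsilon|\ge\sqrt\ell/2$. Decompose

$$A\varepsilon=v-r+A(\varepsilon-\mu)+A(\mu-v).$$

By (11), (G2) and (T2), each of $d_U(v)$, $d_U(r)$, $\mathbf E_vd_U(A(\varepsilon-\mu))$ and $|A(\mu-v)|$ is at most $Cc_0\sqrt\ell$, with $C$ independent of $c_0$.

Apply (T1) to $|A\varepsilon|$ and to $d_U(A(\varepsilon-\mu))$, with deviation $c_0\rho/|u|$. Note that $\rho^2/u^2\ge\max(\ell,\rho^2/\ell^2)\ge\rho^{2/3}$. Outside an event of probability $Ce^{-c\rho^{2/3}}$, we obtain two facts. First, $|\zeta|\ge(\frac12-c_0)\rho$, because $A\varepsilon\perp\mathbf1$. Second, $uA\varepsilon$ is within $Cc_0\rho$ of $[-\frac14,\frac14]^N$, so $\zeta$ is within $Cc_0\rho$ of some $\zeta'\in[-2,2]^N$.

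On $[-2,2]$ we have $|\sin x|\ge c|x|$. Also $\sigma_i\ge c$ for all but $O(\log\ell)$ indices. Hence

$$\Big(\sum_is_i\Big)^{1/2}\ge c|\zeta'|-C\sqrt{\log\ell}-|\zeta-\zeta'|\ge(c-Cc_0)\rho-C\sqrt{\log\ell},$$

with constants independent of $c_0$. Fixing $c_0$ small proves (17).

We next isolate a block of coordinates on which the quadratic term can be expanded, a device from the theory of U-statistics [2]. Let $J$ contain each index independently with probability $\rho^{-3/2}$. By (17) and Chernoff's inequality, $\sum_{i\in J}s_i<c\sqrt\rho$ has joint probability at most $Ce^{-c\sqrt\rho}$. Since $u^2\kappa\le\min(\ell,\rho^2\kappa/\ell)\le\rho\sqrt\kappa$ and $\kappa\le C\log\rho$,

$$\mathbf E\,u^2\|A_{JJ}\|_F^2\le u^2\ell\rho^{-3}+u^2\kappa\rho^{-3/2}\le C\rho^{-1/3}.$$

By Markov's inequality we can fix one set $J$ such that

$$|u|\,\|A_{JJ}\|_F\le C\rho^{-1/6},\qquad\mathbf P_v\Big(\sum_{i\in J}s_i<c\sqrt\rho\Big)\le Ce^{-c\sqrt\rho}.$$

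Let $X$ equal $\varepsilon-\mu$ on $J$ and zero elsewhere. The vector $\zeta^J=\zeta-uAX$ depends only on the signs outside $J$. By (T2), both $|uA_{JJ}X_J|$ and $Y=u(q(X)-\mathbf E_vq(X))$ have $L^n$ norm at most $C_n\rho^{-1/6}$. Therefore

$$\sum_{i\in J}\sigma_i^2\sin^2\zeta^J_i\ge c\sqrt\rho$$

except with probability $C_n\rho^{-n/6}$.

Condition on the signs outside $J$. The phase $uq(\varepsilon)+\theta S$ is then a constant plus $\sum_{i\in J}\zeta_i^J\varepsilon_i+Y$. Replace $e^{\mathrm iY}$ by its Taylor polynomial of degree $n-1$, at a cost of $C_n\rho^{-n/6}$. This polynomial has degree at most $2n$ in the signs and $L^2$ norm at most $C_n$. Lemma 4 gives $|\chi|\le C_n(\rho^{-n/6}+e^{-c\sqrt\rho})$, and $n$ is arbitrary. ■

### B.4 Fourier inversion

We now prove the remaining claim in part 3 of Lemma 3. Let $\eta$ be a real Schwartz function with integral 1 and Fourier transform supported in $[-1,1]$, and put $\eta_U(x)=U\eta(Ux)$. With $\operatorname{sinc}x=(\sin x)/x$, the function

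$$\Lambda(x)=\operatorname{sinc}^4(x/4)+\operatorname{sinc}^4(x/4+\pi/2)\asymp(1+|x|)^{-4}$$

also has Fourier transform supported in $[-1,1]$. For $f\in\{f_-,f_0,f_+\}$,

$$|f-f*\eta_U|(x)\le\int\Big(\int_{|z|\ge U|x-y|}|\eta(z)|\,dz\Big)|df|(y)\le C\int\Lambda(U(x-y))\,|df|(y).$$

Adding the last expression to $f*\eta_U$, or subtracting it, gives a majorant or a minorant $F$ of $f$. The transform $\mathcal F(u)=\int e^{-\mathrm iux}F(x)\,dx$ is supported in $[-U,U]$. By (6) and (14), $\int(1+|x|)|F-f_0|\le C/U$. Thus

$$|\mathcal F|\le C,\qquad\mathcal F(0)=1+O(1/U),\qquad\mathcal F(u)=\frac{\mathcal F(0)}{1+\mathrm iu}+O(|u|/U).$$

Define the real number $I_0=\frac1{2\pi}\int_{-U}^Ue^{-\mathrm iut}\chi_0(u)(1+\mathrm iu)^{-1}du$. By (15) and $1/U\le CD$,

$$\mathbf E_gF(q(v+g)-t)=\mathcal F(0)I_0+O(D/\ell).$$

On the other hand,

$$w_F=\frac1{2\pi^2p_N}\int_{-U}^U\int_{-\pi/2}^{\pi/2}\mathcal F(u)e^{-\mathrm iut}\chi(u,\theta)\,d\theta\,du.$$

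The region $\rho\le R$ has area $\pi R^2/\sqrt{\ell N}$. By Lemmas 5 and 6, replacing $\chi$ by $\chi_0e^{-N\theta^2/2}$ costs $O(R^5D/\ell)$. Also

$$\frac1{\pi p_N}\int_{-\pi/2}^{\pi/2}e^{-N\theta^2/2}d\theta=1+O(1/N).$$

Using (14), we obtain $w_F=\mathcal F(0)I_0+O(R^5D/\ell)$.

Applying these estimates to the majorants and minorants shows that $w$ and $w_{f_\pm}$ all lie within $C|I_0|/U+CR^5D/\ell$ of $I_0$. As $U$ is large, $|I_0|\le2w+CR^5D/\ell$. Hence $|w_{f_\pm}-w|\le Cw/U+CR^5D/\ell$, as required. ■

## C Proof of the absolute error bound

We prove Proposition 1. Assume $\tilde K\ne0$, and scale so that $\|A\|_F=1$. Then $\sum_iA_{ii}^2=\tau$ and $1\le\operatorname{tr}A\le\sqrt{N\tau}$. By (1), we must compare $q(g)$ with

$$T=q(\varepsilon)+\frac{q(\varepsilon)-\operatorname{tr}A}{N-2}+\frac m{m-1}Z.$$

Since $\mathbf E\varepsilon\varepsilon^\top=\frac N{N-1}H$, (2) gives $\mathbf E|T-q(\varepsilon)|\le C\sqrt\tau$.

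Independently of $\varepsilon$, draw $S'$ distributed as a sum of $N$ independent signs. Flip $j=|S'|/2$ coordinates of $\varepsilon$, chosen uniformly among those of sign opposite to $S'$. The result $\varepsilon'=\varepsilon+d$ has independent uniform signs.

Given $\varepsilon$ and $S'$, the variable $\langle A\varepsilon,d\rangle$ has mean $-2jq(\varepsilon)/m$ and variance at most $4j|A\varepsilon|^2/m$. Exchangeability of $d$ and $A\mathbf1=0$ give $\mathbf Eq(d)\le C\operatorname{tr}A/\sqrt N$. Hence

$$\mathbf E|T-q(\varepsilon')|\le C(\sqrt\tau+N^{-1/4})\le C\tau^{1/4}.$$

Let $F$ be a smooth step of width $\delta\le1$, with $|F^{(n)}|\le C\delta^{-n}$ for $n\le4$. The first three moments of $\varepsilon_i'$ and $g_i$ agree. Lindeberg replacement and $(A^2)_{ii}\le A_{ii}$ therefore give

$$|\mathbf EF(q(\varepsilon'))-\mathbf EF(q(g))|\le C\delta^{-4}\sum_i\big((A^2)_{ii}^2+A_{ii}^2\big)\le C\tau\delta^{-4}.$$

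By (T3), the Kolmogorov distance between $T$ and $q(g)$ is at most $C(\sqrt\delta+\tau^{1/4}/\delta+\tau/\delta^4)$. Take $\delta=\tau^{1/6}$. ■
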